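# Log-rank test with coarsened exact matching when the coarsening is chosen from the data

Claude

*Autonomous unpublished manuscript*

*Summary.* When a small treatment group is compared with a large registry of controls, the log-rank statistic based on coarsened exact matching (CEM) has the same limit for every admissible partition of the covariate space. We ask whether the partition may therefore be chosen after the outcomes have been seen. We show that the most favourable choice shifts the statistic by an asymptotically nonrandom amount, and we find the exact order of the shift. With $n_1$ treated individuals and $d$ covariates, the known theory for a fixed partition requires more than $n_1^{d/2}$ controls. A free choice of cut points raises this threshold to $n_1^{(d+1)/2}$, and a free choice of a tree raises it to $n_1^{(d+2)/2}$. Below these thresholds the type I error tends to one. We also determine how precisely cut points must be prespecified, and obtain the limiting error in closed form for small displacements. Hiding the outcomes of the controls prevents the inflation. Hiding those of the treated individuals does not.

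## 1 Introduction

Consider a study that compares a group $\mathbb G^1$ of $n_1$ treated individuals with a registry $\mathbb G^0$ of $n\gg n_1$ controls. Individual $i$ has a covariate $X^i\in\mathbb R^d$, a survival time $T^i$ and a censoring time $U^i$. We observe $X^i$ and the outcome
$$\widetilde T^i=T^i\wedge U^i,\qquad \delta^i=1_{\{T^i\le U^i\}}.$$
CEM (Iacus et al 2011) divides the covariate space into cells and compares individuals within cells. Baba and Yoshida (2024) constructed a log-rank statistic for CEM and proved its asymptotic normality when the cells are small but contain many controls. The controls contribute nothing to the asymptotic variance, so the limit does not involve the partition. In that theory the partition is fixed in advance, while in an application it is chosen by the analyst. If no single partition matters, may the analyst try all of them and report the best?

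Related selection effects are well known. Miller and Siegmund (1982) and Lausen and Schumacher (1992) optimize one cut point that defines the groups being compared. Armstrong and Kolesár (2018) correct for a search over one bandwidth, and Abadie et al (2018) study the bias caused by forming subgroups from control outcomes. Closest to our question, Morucci and Rudin (2020) and Morucci et al (2022) compute the extreme values of an estimate or test statistic over all acceptable matchings of a given data set. We determine how large such extremes are under sampling.

The closest probabilistic result is due to Wager and Walther (2015). For uncensored outcomes, they bound the error in all leaves of all balanced trees with $k$ observations per leaf by $k^{-1/2}$, up to logarithms. Summing such bounds would give $(n_1/k)^{1/2}$ up to logarithms in our problem. It would neither distinguish grids from trees nor show that the test ever fails. The dimension thresholds of Guo and Rothenhäusler (2023) and Jin (2026) have a different source, namely the bias of matchings formed without outcomes.

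In this paper, we obtain upper and lower bounds that agree up to constants, an exact constant for small displacements of the cut points, and results on which data must be hidden from the analyst. Section 2 defines the statistic, Sections 3 and 4 state the results, and Sections 5–8 prove them.

## 2 Log-rank statistic as a function of the partition

Let $\mathcal X=(0,1]^d$ with $d\ge2$, equipped with the maximum norm, and fix $\tau>0$. Put $N^i_t=1_{\{\widetilde T^i\le t,\,\delta^i=1\}}$, $Y^i_t=1_{\{\widetilde T^i\ge t\}}$ and $x^-=1_{\{x\ne0\}}x^{-1}$. From now on, $i$ denotes a treated individual and $j$ a control.

For a partition $\mathbb A$ of $\mathcal X$, let $a^i$ and $a^j$ be the cells containing $X^i$ and $X^j$. The set of matched pairs is $\mathcal P(\mathbb A)=\{(i,j);\ a^i=a^j\}$. The number of controls at risk in a cell $a$, and their Nelson–Aalen estimator, are
$$Y^a_s=\sum_j1_{\{X^j\in a\}}Y^j_s,\qquad \widehat\Lambda^a_t=\sum_j1_{\{X^j\in a\}}\int_0^t(Y^a_s)^-dN^j_s .$$

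At time $s$, give weight $1$ to a matched treated individual, weight $(Y_s^{a^j})^-\sum_i1_{\{a^i=a^j\}}Y^i_s$ to a matched control $j$, and weight $0$ to everyone else. Let $\overline{\mathcal Y}{}^z_s$ and $d\overline{\mathcal N}{}^z_s$ be the weighted sums of the at-risk indicators and event increments in $\mathbb G^z$. The statistic of Baba and Yoshida (2024), with unit weight function, is
$$\mathcal W_t(\mathbb A)=\int_0^tK_s\big\{(\overline{\mathcal Y}{}^1_s)^-d\overline{\mathcal N}{}^1_s-(\overline{\mathcal Y}{}^0_s)^-d\overline{\mathcal N}{}^0_s\big\},$$
where
$$K_s=\big\{(\overline{\mathcal Y}{}^1_0+\overline{\mathcal Y}{}^0_0)(\overline{\mathcal Y}{}^1_0\overline{\mathcal Y}{}^0_0)^-\big\}^{1/2}(\overline{\mathcal Y}{}^1_s+\overline{\mathcal Y}{}^0_s)^-\,\overline{\mathcal Y}{}^1_s\overline{\mathcal Y}{}^0_s .$$
Its variance estimator $\mathcal V_\tau(\mathbb A)$ is half the average of $N^i_\tau$ over the matched treated individuals. Put $\mathcal Z(\mathbb A)=(\mathcal V_\tau(\mathbb A)^{1/2})^-\mathcal W_\tau(\mathbb A)$. The test declares a benefit when $\mathcal Z(\mathbb A)\le-z_\alpha$, where $\Phi(-z_\alpha)=\alpha\in(0,1)$.

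If $Y^a_\tau>0$ for every cell, then $\overline{\mathcal Y}{}^0=\overline{\mathcal Y}{}^1=\sum_iY^i$ on $[0,\tau]$ (Baba and Yoshida 2024, Lemma 7.3). In that case
$$\mathcal W_t(\mathbb A)=\frac1{\sqrt{2n_1}}\sum_i\Big(N^i_t-\int_0^tY^i_s\,d\widehat\Lambda^{a^i}_s\Big),\qquad \mathcal V_\tau(\mathbb A)=\frac1{2n_1}\sum_iN^i_\tau.\tag{2.1}$$

Fix an integer $\Gamma\ge2$, and let $m=m_n$ be a positive integer. A partition is *admissible* if each cell is a convex polyhedron of diameter at most $\Gamma/m$ that contains a cube of side $1/(\Gamma m)$. The expected number of controls in a cell will be of order
$$k=n/m^d.$$
We consider four families $\mathfrak G(\epsilon)\subset\mathfrak G\subset\mathfrak T\subset\mathfrak C$.

- $\mathfrak C$ consists of all admissible partitions.
- $\mathfrak T$ consists of the admissible trees, obtained by recursive axis-parallel splits.
- $\mathfrak G$ consists of the admissible grids, that is, products of $d$ partitions of $(0,1]$ into intervals closed on the right. This is the usual form of CEM.
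- $\mathfrak G(\epsilon)$, for $n^{-1}\le\epsilon=\epsilon_n\le1/4$, consists of the grids with cut points $c_{\ell r}$ such that $|c_{\ell r}-r/m|\le\epsilon/m$ for $1\le\ell\le d$ and $1\le r<m$.

We write $\mathbb A_0$ for the regular grid $c_{\ell r}=r/m$. A *family* $\mathfrak A=\mathfrak A_n$ means one of these four, or a nonempty, nonrandom, countable subset of $\mathfrak C$.

The statistic depends on $\mathbb A$ only through $\mathcal P(\mathbb A)$, so its extremes over a family are attained. They are measurable, because the covariate configurations allowing a given $\mathcal P$ form a countable union of semialgebraic sets.

## 3 Main results

The group sizes are nonrandom. The following conditions are in force throughout.

**[D1]** The individuals are independent, and the law of $(X,T,U)$ depends only on the group $z$, not on $n$. Given $X=x$, the variables $T$ and $U$ are independent and $T$ has hazard measure $p(s\mid x,z)\rho(ds)$ on $[0,\tau]$, where $\rho$ is finite and atomless. The function $p$ is bounded, it is Lipschitz in $x$ uniformly in $s$, and $\inf_x\int_0^\tau p(s\mid x,0)\rho(ds)>0$.

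**[D2]** In group $z$, the covariate has a density on $\mathcal X$. The product $f_z(s,x)$ of this density and $P(\widetilde T\ge s\mid X=x)$ is bounded, and bounded away from zero, on $[0,\tau]\times\mathcal X$.

**[D3]** $n_1\asymp n^\beta$ and $m\asymp n^\theta$, where $0<\beta<2\theta$ and $d\theta<1$.

The range of exponents in [D3] is that of condition [B1] of Baba and Yoshida (2024). Condition [D2] is a two-sided version of their density bounds. The null hypothesis is

**[H₀]** $p(\cdot\mid\cdot,1)=p(\cdot\mid\cdot,0)$.

An analyst who knew the control hazard would use
$$\mathcal W^\circ_t=\frac1{\sqrt{2n_1}}\sum_i\Big(N^i_t-\int_0^tY^i_s\,p(s\mid X^i,0)\rho(ds)\Big).$$
Put $\sigma^2=E[N^i_\tau]/2$. The probability that some partition in $\mathfrak A$ gives a significant result is
$$\alpha_n(\mathfrak A)=P\Big(\min_{\mathbb A\in\mathfrak A}\mathcal Z(\mathbb A)\le-z_\alpha\Big).$$

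The first theorem says that a search moves the distribution of the statistic without changing its shape.

**Theorem 3.1.** *For every family $\mathfrak A$, the nonrandom numbers $b_n^\pm(\mathfrak A)\ge0$ defined in (5.3) satisfy*
$$\min_{\mathbb A\in\mathfrak A}\mathcal W_\tau(\mathbb A)=\mathcal W^\circ_\tau-b_n^-(\mathfrak A)+o_p(1),\qquad \max_{\mathbb A\in\mathfrak A}\mathcal W_\tau(\mathbb A)=\mathcal W^\circ_\tau+b_n^+(\mathfrak A)+o_p(1).$$
*Under* [H₀], *$\alpha_n(\mathfrak A)=\Phi\big(-z_\alpha+b_n^-(\mathfrak A)/\sigma\big)+o(1)$.*

The proof is in Section 5. The next theorem, proved in Section 6, gives the size of the shift.

**Theorem 3.2.**

*(a) $b_n^\pm(\mathfrak G)\asymp\{(m\wedge n_1)/k\}^{1/2}$.*

*(b) $b_n^\pm(\mathfrak T)\asymp b_n^\pm(\mathfrak C)\asymp(n_1/k)^{1/2}$.*

*(c) $b_n^\pm(\mathfrak G(\epsilon))\asymp\{\epsilon(m\wedge n_1)/k\}^{1/2}\wedge(\epsilon n_1^{1/2})$.*

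*(d) For integers $R=R_n\ge1$, the supremum of $b_n^\pm(\mathfrak A)$ over families with at most $2^R$ members is of exact order $\{(R\wedge n_1)/k\}^{1/2}$.*

*In each case, if the stated order tends to zero, then*
$$\max_{\mathbb A\in\mathfrak A}\sup_{t\le\tau}|\mathcal W_t(\mathbb A)-\mathcal W_t^\circ|\to^p0.\tag{3.1}$$

When (3.1) holds, the weak limit in $D([0,\tau])$ for one fixed partition is also the limit for every data-dependent choice from $\mathfrak A$. By (d), any list of $e^{o(k)}$ admissible partitions can be searched without correction.

Substituting $k\asymp n^{1-d\theta}$ in Theorems 3.1 and 3.2 gives the following.

**Corollary 3.3.** *Assume* [H₀]. *Let $\omega=d\theta+(\beta\wedge\theta)$ for $\mathfrak A=\mathfrak G$, and let $\omega=d\theta+\beta$ for $\mathfrak A=\mathfrak T$ or $\mathfrak C$. Then $\alpha_n(\mathfrak A)\to\alpha$ if $\omega<1$, and $\alpha_n(\mathfrak A)\to1$ if $\omega>1$. If $\omega=1$, all limit points of $\alpha_n(\mathfrak A)$ lie in $(\alpha,1)$.*

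Letting $\theta$ decrease to $\beta/2$ shows when some resolution allowed by [D3] preserves the level.

| Partition | Such a $\theta$ exists if and only if | Threshold for $n$ |
|---|---|---|
| fixed in advance | $\beta<2/d$ | $n_1^{d/2}$ |
| best grid | $\beta<2/(d+1)$ | $n_1^{(d+1)/2}$ |
| best tree or convex partition | $\beta<2/(d+2)$ | $n_1^{(d+2)/2}$ |

Part (c) describes a protocol that fixes each cut point up to a fraction $\epsilon$ of the bin width. Such a protocol preserves the level if and only if
$$\epsilon=o\Big(\frac{k}{m\wedge n_1}\vee n_1^{-1/2}\Big).$$

For small $\epsilon$ we can also find the constant. Define
$$Q_\ell(y)=\int_{\{x\in\mathcal X;\ x_\ell=y\}}\int_0^\tau\frac{f_1(s,x)}{f_0(s,x)}\,p(s\mid x,0)\,\rho(ds)\,dx_{-\ell},$$
where $dx_{-\ell}$ is Lebesgue measure in the other $d-1$ coordinates.

**Theorem 3.4.** *Suppose that the functions $f_z(s,\cdot)$, $s\le\tau$, $z\in\{0,1\}$, are uniformly equicontinuous. Let $\beta>\theta$, $\epsilon\to0$ and $\epsilon kn_1/m\to\infty$. Suppose that $\epsilon n_1/m$ tends to $0$ or to $\infty$, and put $\chi=1$ or $\chi=2$, respectively. Then*
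$$b_n^\pm(\mathfrak G(\epsilon))=(2+o(1))\Big(\frac{\chi\,\epsilon m}{\pi k}\Big)^{1/2}\sum_{\ell=1}^d\int_0^1Q_\ell(y)^{1/2}dy .$$
*In particular, if* [H₀] *holds and $\epsilon m/k\to\xi\in[0,\infty)$, then*
$$\alpha_n(\mathfrak G(\epsilon))\to\Phi\Big(-z_\alpha+\frac2\sigma\Big(\frac{\chi\xi}{\pi}\Big)^{1/2}\sum_{\ell=1}^d\int_0^1Q_\ell(y)^{1/2}dy\Big).$$

See Section 7 for the proof. The factor $\chi$ records whether a typical cut point can be moved across controls only, or across treated individuals as well.

**Remark 3.5.** (i) The simulations of Baba and Yoshida (2024) use a fixed grid with three continuous covariates, $\beta=0.58$ and $\theta=0.3$. For these exponents, the best grid shifts the statistic by order $n^{0.1}$. Displacements of the cut points of order $n^{-1/2}$ already change the limiting level, although the bins have width of order $n^{-0.3}$.

(ii) For fixed $\epsilon$, and for $\mathfrak G$, $\mathfrak T$ and $\mathfrak C$, we determine the order of the shift but not its constant.

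## 4 Blinding

A standard safeguard is to design a study without access to any outcomes (Rubin 2007). With an external registry, the control outcomes are often known already, and only the new outcomes can be hidden. The next theorem separates the roles of the different parts of the data. All selection rules are measurable.

**Theorem 4.1.** *Assume* [H₀].

*(a) If $\widehat{\mathbb A}\in\mathfrak C$ depends only on the covariates of both groups and the outcomes of the treated individuals, then $\mathcal Z(\widehat{\mathbb A})\to^dN(0,1)$.*

*(b) The same holds if $\widehat{\mathbb A}\in\mathfrak G$ depends only on the covariates and outcomes of the controls, provided that $\beta+\theta<1$. This inequality follows from* [D3] *when $d\ge3$.*

*(c) Let $\mathfrak A=\mathfrak G$ or $\mathfrak T$, and let $\omega>1$ in Corollary 3.3. There is a randomized rule $\widehat{\mathbb A}\in\mathfrak A$ with $\mathcal Z(\widehat{\mathbb A})\to^p-\infty$ that uses only the covariates of both groups and the outcomes of the controls. It needs no knowledge of the underlying distributions, and it alters only the cuts of the first covariate.*

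Thus, for grids with $d\ge3$, it suffices to hide either the control outcomes or all data on the treated individuals. Hiding only the treated outcomes leaves the threshold in Corollary 3.3 unchanged. The rule in (c) is given explicitly in Section 8.

## 5 Proof of Theorem 3.1

The positive constants $c,C$ depend only on $d$, $\Gamma$ and the constants in [D1]–[D3], and $n$ is large. By [D3], the sequences $1/k$, $n_1/m^2$ and $n_1/m^d$ tend to zero polynomially fast. We call $i$ and $j$ *close* if $|X^i-X^j|\le\Gamma/m$. Every matched pair is close.

**Lemma 5.1.** *There are constants $C_0\ge1$ and $0<\kappa\le\frac12\inf f_0$ for which the following events have probability $1-O(n^{-10})$.*

- *$\Omega_1$: every cube of side $2\Gamma/m$ contains at most $C_0$ treated individuals and at most $C_0k$ controls.*
- *$\Omega_2$: $Y^a_\tau\ge\kappa k$ for every cell $a$ of every admissible partition.*

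*Proof.* Tile $\mathcal X$ by cubes of side $1/(2\Gamma m)$. Every admissible cell contains the interior of a tile, and every cube of side $2\Gamma/m$ meets a bounded number of tiles. By Chernoff's inequality, outside an event of probability $Cm^de^{-ck}$ each tile has at most $Ck$ controls, at least $ck$ of whom are at risk at $\tau$. The probability that some tile contains at least $q$ treated individuals is at most $Cm^d(Cn_1/m^d)^q$. This is $O(n^{-10})$ for a large fixed $q$. ∎

Let $\mathcal H$ be generated by all covariates and by the outcomes of the treated individuals. We use the filtration obtained by adding to $\mathcal H$ the histories of the controls up to time $t$. The processes
$$M^j=N^j-A^j,\qquad A^j_t=\int_0^tY^j_s\,p(s\mid X^j,0)\rho(ds),$$
are martingales without common jumps. They satisfy $\langle M^j,M^{j'}\rangle=1_{\{j=j'\}}A^j$, and $A^j$ is continuous and bounded by a constant $\bar A$. Define
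$$\phi^a_s=\frac{k}{Y^a_s\vee\kappa k},\qquad S_t(\mathbb A)=\sum_{(i,j)\in\mathcal P(\mathbb A)}\int_0^tY^i_s\phi_s^{a^i}dM^j_s,\qquad\gamma_n=\frac1{k\sqrt{2n_1}}.\tag{5.1}$$

The average of $p(s\mid X^j,0)$ over the controls at risk in $a^i$ is within $C/m$ of $p(s\mid X^i,0)$. Writing $\|\cdot\|$ for the supremum over $[0,\tau]$, we obtain from (2.1) that
$$\max_{\mathbb A\in\mathfrak C}\|\mathcal W(\mathbb A)-\mathcal W^\circ+\gamma_nS(\mathbb A)\|\le C\sqrt{n_1}/m\to0\quad\text{on }\Omega_2.\tag{5.2}$$
We set
$$b_n^\pm(\mathfrak A)=\gamma_nE\Big[\max_{\mathbb A\in\mathfrak A}\{\mp S_\tau(\mathbb A)\}\Big].\tag{5.3}$$
These numbers are nonnegative because $E[S_\tau(\mathbb A)]=0$. Since $\|S(\mathbb A)\|\le Cn^2$ always holds, events of probability $O(n^{-10})$ are negligible in all moment bounds below.

For an $\mathcal H$-measurable $V\ge0$, call a process $F$ *$V$-subgaussian* if $P(\|F\|>x\mid\mathcal H)\le2e^{-cx^2/V}$ for all $x>0$. This implies $E[\|F\|^2\mid\mathcal H]\le CV$ and $E[\|F\|^4\mid\mathcal H]\le CV^2$.

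**Lemma 5.2.** *Let $H^j$ be predictable with $\|H^j\|\le h_j$, where $h_j$ is $\mathcal H$-measurable. Then $F=\sum_j\int_0^\cdot H^jdM^j$ is $(\sum_jh_j^2)$-subgaussian.*

*Proof.* We argue conditionally on $\mathcal H$. For $y>0$, let $J=\{j;\ yh_j\le1\}$. The process
$$\mathcal E=\exp\sum_{j\in J}\Big\{y\int_0^\cdot H^jdM^j-\int_0^\cdot(e^{yH^j}-1-yH^j)\,dA^j\Big\}$$
is a positive local martingale starting from $1$. For $j\in J$, the second integral is at most $\bar Ay^2h_j^2$. For $j\notin J$,
$$y\Big\|\int_0^\cdot H^jdM^j\Big\|\le(1+\bar A)yh_j\le(1+\bar A)y^2h_j^2.$$
Hence $\exp\{yF-(1+\bar A)y^2\sum_jh_j^2\}\le\mathcal E$. Apply the maximal inequality for positive supermartingales, optimize over $y$, and repeat the argument for $-F$. ∎

The next lemma identifies the relevant distance between two partitions as the number of pairs on which they disagree.

**Lemma 5.3.** *On $\Omega_1$, for admissible $\mathbb A$ and $\mathbb A'$, the process $S(\mathbb A)-S(\mathbb A')$ is $\#(\mathcal P(\mathbb A)\triangle\mathcal P(\mathbb A'))$-subgaussian, and $S(\mathbb A)$ is $n_1k$-subgaussian. The partitions may be $\mathcal H$-measurable, and the $Y^i$ in (5.1) may be replaced by $1$.*

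*Proof.* Let $e_i\le C_0k$ be the number of pairs in the symmetric difference that contain $i$. The map $y\mapsto k/(y\vee\kappa k)$ is bounded by $1/\kappa$ and has Lipschitz constant $1/(\kappa^2k)$. Therefore the integrand contributed by $(i,j)$ to the difference is bounded by
$$h_{ij}=\begin{cases}C&\text{if the pair is matched by exactly one partition,}\\ Ce_i/k&\text{if it is matched by both,}\\0&\text{otherwise.}\end{cases}$$
Each $j$ is close to at most $C_0$ treated individuals, and each $i$ to at most $C_0k$ controls. Thus
$$\sum_j\Big(\sum_ih_{ij}\Big)^2\le C_0\sum_{i,j}h_{ij}^2\le C\sum_i(e_i+e_i^2/k)\le C\sum_ie_i,$$
and Lemma 5.2 applies. For $S(\mathbb A)$ itself, take $h_{ij}=C$ on $\mathcal P(\mathbb A)$. ∎

Let $v(\mathfrak A)$ be the Vapnik–Chervonenkis (VC) dimension of the class $\{\mathcal P(\mathbb A);\ \mathbb A\in\mathfrak A\}$ of subsets of $\mathbb G^1\times\mathbb G^0$. Put
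$$\Xi=\max_a\Big\|\sum_j1_{\{X^j\in a\}}\int_0^\cdot\phi^adM^j\Big\|,$$
where $a$ ranges over the cells of all admissible partitions.

**Lemma 5.4.** *We have $v(\mathfrak C)\le Cn_1$, $v(\mathfrak G)\le Cm$ and $E[\Xi^2]\le Ck\log n$.*

*Proof.* A cell $a$ lies in a closed cube of side $\Gamma/m$. By comparing volumes, this cube meets at most $(3\Gamma^2)^d$ cells of the same partition. The controls in $a$ and those in another cell have disjoint compact convex hulls, so a hyperplane strictly separates them. The set of controls in $a$ is therefore cut out by at most $2d+(3\Gamma^2)^d$ half-spaces. Such intersections form a class of bounded VC dimension.

It follows that a shattered set of pairs contains at most $C$ pairs with any given $i$, and hence $v(\mathfrak C)\le Cn_1$. It also follows that at most $n^C$ different sets of controls occur in $\Xi$. On $\Omega_1$, each gives a $k$-subgaussian process by Lemma 5.2. A union bound yields the estimate for $\Xi$.

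Finally, suppose that grids shatter $v$ pairs, with $2v\ge\Gamma m$. On each axis, the members of these pairs define fewer than $2v$ gaps. Which pairs are matched is determined by which gaps contain a cut point, and there are at most $\Gamma m$ cut points per axis. Thus $2^v\le\{2ev/(\Gamma m)\}^{d\Gamma m}$, which forces $v\le Cm$. ∎

*Proof of Theorem 3.1.* Let $F=\max_{\mathbb A\in\mathfrak A}\{\pm S_\tau(\mathbb A)\}$. Deleting a treated individual changes $F$ by at most $\Xi$.

Now delete a control $j$, keeping $k$ fixed, and work on $\Omega_1$. Only treated individuals close to $j$ are affected. For each of them, at most one bounded integral disappears, and at most $C_0k$ other integrands change by at most $C/k$. Each $M^{j'}$ has total variation at most $1+\bar A$. So $F$ changes by at most $C\,\#\{i;\ i\text{ is close to }j\}$, and the squares of these bounds sum to at most $Cn_1k$.

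The Efron–Stein inequality (A1) of the Appendix gives
$$\operatorname{Var}[\gamma_nF]\le C\gamma_n^2n_1k\log n\le C(\log n)/k\to0.$$
Together with (5.2), this proves the two expansions.

Under [H₀], $\sqrt{2n_1}\,\mathcal W_\tau^\circ$ is a sum of bounded i.i.d. centred variables with variance $2\sigma^2>0$. Hence $\mathcal W^\circ_\tau\to^dN(0,\sigma^2)$. On $\Omega_2$, the estimator $\mathcal V_\tau$ is the same for all admissible partitions, and it converges in probability to $\sigma^2$. The formula for $\alpha_n$ follows, since distribution functions converge uniformly to a continuous limit. ∎

## 6 Proof of Theorem 3.2

### 6.1 Upper bounds

Call a pair *undecided* if some, but not all, members of $\mathfrak A$ match it. Let $u(\mathfrak A)$ be the number of undecided pairs. Lemma 5.3 and the chaining bound (A2), applied conditionally on $\mathcal H$, give
$$E\Big[\max_{\mathbb A,\mathbb A'\in\mathfrak A}\|S(\mathbb A)-S(\mathbb A')\|\Big]\le C\,E\sqrt{u(\mathfrak A)v(\mathfrak A)}+O(n^{-8}).\tag{6.1}$$
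Since $S_\tau(\mathbb A')$ is centred for any fixed $\mathbb A'$, the right side multiplied by $\gamma_n$ bounds $b_n^\pm(\mathfrak A)$.

Undecided pairs are close, so $E[u(\mathfrak A)]\le Cn_1k$. Lemma 5.4 now gives the upper bounds in (a) and (b). For (d), use in addition $v(\mathfrak A)\le\log_2\#\mathfrak A$.

For (c), define the *window* $(\ell,r)$ as $\{x\in\mathcal X;\ |x_\ell-r/m|\le\epsilon/m\}$. The windows have total volume at most $2d\epsilon$, and an undecided pair has a member in a window. Therefore
$$E[u(\mathfrak G(\epsilon))]\le C\epsilon n_1k.\tag{6.2}$$
The inequalities $v\le C(m\wedge n_1)$ and $v\le u$ give the two terms in (c).

For a fixed partition, $\gamma_n\|S(\mathbb A')\|=O_p(k^{-1/2})$ by Lemma 5.3. Hence (3.1) follows from (5.2) and (6.1).

### 6.2 Lower bounds

A *domino* is the union of two cells of $\mathbb A_0$ sharing a face in a hyperplane $x_1=r/m$ with $r$ odd. There are $\lfloor m/2\rfloor m^{d-1}$ dominoes, and they are disjoint. To *switch* a domino is to move this face to $x_1=(r+\epsilon)/m$. This transfers a *strip* of volume $\epsilon/m^d$ to the left cell.

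Group the dominoes into $R$ *blocks* whose sizes differ by at most one. Switching any set of whole blocks gives a member of $\mathfrak T$. Let $\mathfrak D$ be the family of these $2^R$ partitions. If $R=\lfloor m/2\rfloor$ and the blocks correspond to the values of $r$, then $\mathfrak D\subset\mathfrak G(\epsilon)$.

Let $\Delta_D$ be the change in $S_\tau$ caused by switching the domino $D$, and put $\Delta_B=\sum_{D\in B}\Delta_D$ for a block $B$. Each $\Delta_D$ depends only on the individuals in $D$. Given $\mathcal H$, these variables are independent and centred. The effects of the switches add, so
$$b_n^\pm(\mathfrak D)=\gamma_n\sum_BE[(\mp\Delta_B)_+]=\frac{\gamma_n}2\sum_BE|\Delta_B|.\tag{6.3}$$

Call $D$ *good* if it contains at most $C_0k$ controls and exactly one treated individual, who lies in the left cell and is at risk at $\tau$. Let $g_D$ be the number of controls in the strip if $D$ is good, and $0$ otherwise. Put $g_B=\sum_{D\in B}g_D$.

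For good $D$, we have $\Delta_D=\sum_j\int_0^\tau H^jdM^j$. Here $1/C_0\le H^j\le1/\kappa$ for controls in the strip, $|H^j|\le Cg_D/k$ for controls in the left cell, and $H^j=0$ otherwise. By [D1] and [D2], $E[A^j_\tau\mid\mathcal H]\ge c$. Consequently,
$$E[\Delta_D^2\mid\mathcal H]\ge cg_D.\tag{6.4}$$
Let $\Delta'_B$ be the sum of $\Delta_D$ over the good dominoes in $B$. Then $E[\Delta_B'^2\mid\mathcal H]\ge cg_B$, while Lemma 5.2 gives $E[\Delta_B'^4\mid\mathcal H]\le Cg_B^2$. Hölder's inequality gives, for any bounded variable $V$ that is not a.s. zero,
$$E|V|\ge(EV^2)^{3/2}(EV^4)^{-1/2}.\tag{6.5}$$
Jensen's inequality and the conditional form of (6.5) imply
$$E[|\Delta_B|\mid\mathcal H]\ge E[|\Delta'_B|\mid\mathcal H]\ge c\sqrt{g_B}.$$

Put $\lambda=n_1/R$ and $\mu=\epsilon k$. The requirement on the treated individuals in a good domino has probability at least $cn_1/m^d$, because $n_1/m^d\to0$. It is independent of the controls. A strip contains at least $c\mu$ controls on average, and the bound $C_0k$ fails with probability $O(n^{-10})$. Hence $E[g_B]\ge c\lambda\mu$.

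Let $\nu_B$ be the number of treated individuals in $B$. Given the treated data, $g_B$ is bounded by a binomial variable with mean at most $C\mu\nu_B$. Thus
$$E[g_B^2]\le C(\mu E[\nu_B]+\mu^2E[\nu_B^2])\le C\lambda\mu(1+\mu+\lambda\mu).$$
Apply (6.5) to $V=\sqrt{g_B}$ and substitute in (6.3). This gives
$$b_n^\pm(\mathfrak D)\ge\frac{c\,\gamma_nR\lambda\mu}{\sqrt{1+\mu+\lambda\mu}}\asymp(\epsilon\sqrt{n_1})\wedge\Big\{\frac{\epsilon(R\wedge n_1)}k\Big\}^{1/2}.$$

Taking $R=\lfloor m/2\rfloor$ proves the lower bound in (c), and with $\epsilon=1/4$ also that in (a). For (b) and (d), take $\epsilon=1/4$ and use $n_1$ and $R\wedge n_1$ blocks, respectively. There are enough dominoes because $n_1/m^d\to0$. ∎

## 7 Proof of Theorem 3.4

Put $\lambda=n_1/m$ and $w=\epsilon k\lambda$. Both tend to infinity. All maxima over partitions in this section are over $\mathfrak G(\epsilon)$. By (6.2) and Lemma 5.4, $E\sqrt{uv}\le Cm\sqrt w$. We show that, up to an error $o(m\sqrt w)$, each cut point separately maximizes a random walk.

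*Step 1: linearization.* Each cell of a grid in $\mathfrak G(\epsilon)$ lies between two nonrandom boxes of volume $(1+O(\epsilon))m^{-d}$. They are obtained by shrinking and enlarging the corresponding cell of $\mathbb A_0$ within $\mathcal X$. For each of these $2m^d$ boxes, apply Chernoff's inequality to the number of controls, and then (A4) to their observed times. With probability $1-O(n^{-10})$, all the at-risk counts in these boxes are within $Ck^{2/3}$ of their means, uniformly in time.

By equicontinuity, there are nonrandom $\eta_n\to0$ such that, on this event,
$$|\phi^a_s-1/f_0(s,x)|\le\eta_n\qquad(x\in a\in\mathbb A\in\mathfrak G(\epsilon),\ s\le\tau).$$
Define
$$\zeta_{ij}=\int_0^\tau\frac{Y^i_s}{f_0(s,X^i)}\,dM^j_s,\qquad L(\mathbb A)=\sum_{(i,j)\in\mathcal P(\mathbb A)}\zeta_{ij}.$$
Define $S^*$ by (5.1), with $\phi^{a^i}_s$ replaced by $\phi^{a^i}_s-1/f_0(s,X^i)$ truncated to $[-\eta_n,\eta_n]$. Then $S_\tau=L+S^*_\tau$ on the event above.

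For $S^*$, the two nonzero bounds $h_{ij}$ in the proof of Lemma 5.3 become $\eta_n$ and $(2\eta_n)\wedge(Ce_i/k)$. The square of the second is at most $C\eta_ne_i/k$. So the increments of $S^*$ are $\eta_n\#(\mathcal P\triangle\mathcal P')$-subgaussian on $\Omega_1$. By (A2) and $E[S^*_\tau(\mathbb A_0)]=0$,
$$E[\max(\pm S_\tau)]=E[\max(\pm L)]+o(m\sqrt w).$$

*Step 2: separation of the cut points.* Call a close pair $(i,j)$ *simple* if both of the following hold:

1. One member lies in exactly one window, and the other lies in none.
2. No treated individual other than $i$ is close to $j$.

An undecided pair violating the first requirement has a member in two windows, or both members in windows. The expected number of such pairs is $O(\epsilon^2n_1k)$. The expected number of undecided pairs violating the second is $O(\epsilon n_1k\cdot n_1/m^d)$. Both are $o(\epsilon n_1k)$.

Apply Lemma 5.2 and (A2) to the part of $L$ formed by the non-simple pairs, using $v\le Cm$. Its expected oscillation over $\mathfrak G(\epsilon)$ is $o(m\sqrt w)$.

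Whether a simple pair is matched depends on at most one cut point $c_{\ell r}$. As this cut point crosses its window from left to right, the status of the pair changes at most once, when the member in the window is passed. Call the pair *active at $(\ell,r)$* if its status does change.

The part of $L$ formed by the simple pairs is therefore $\sum_{\ell,r}L_{\ell r}(c_{\ell r})$ plus a centred variable that does not depend on the grid. Here $L_{\ell r}$ starts from zero at the left end of the window. At each individual passed, it makes a step equal to the sum of $\pm\zeta_{ij}$ over the active pairs of that individual.

Distinct simple pairs contain distinct controls. Given $\mathcal H$, the variables $\zeta_{ij}$ involved are thus independent, centred and bounded, and the signs are fixed. The coordinates of the individuals are a.s. distinct, so $L_{\ell r}$ runs through all partial sums of its steps. Since the cut points vary independently of each other,
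$$E[\max(\pm S_\tau)]=\sum_{\ell=1}^d\sum_{r=1}^{m-1}E[\max(\pm L_{\ell r})]+o(m\sqrt w).\tag{7.1}$$

*Step 3: one cut point.* Fix $\ell$, and let $r=r_n$ satisfy $r/m\to y\in(0,1)$. For $z\in\{0,1\}$, let $V^z$ be the sum of $E[\zeta_{ij}^2\mid\mathcal H]$ over the active pairs whose member in the window belongs to $\mathbb G^z$. The total conditional variance of the steps is $V^0+V^1$.

Let $\bar V^z$ be the same sum with the second requirement for simplicity dropped. Then $E|\bar V^z-V^z|=O(wn_1/m^d)=o(w)$, and
$$E[\bar V^z]=n_1n\iint_{\mathcal R^z}\int_0^\tau\frac{f_1(s,x)f_0(s,x')}{f_0(s,x)^2}\,p(s\mid x',0)\,\rho(ds)\,dx\,dx',$$
where $\mathcal R^z$ is the set of positions $(x,x')$ that a pair counted in $\bar V^z$ can have.

On axis $\ell$, one member lies in an interval of length $2\epsilon/m$. The other lies in one of the two adjacent bins and outside the windows, a set of length $(2+O(\epsilon))/m$. On each remaining axis, both lie in the same bin and outside the windows. Hence $\mathcal R^z$ consists of $m^{d-1}$ pieces, one for each choice of these bins. Each piece has diameter $O(1/m)$ and volume $(4+O(\epsilon))\epsilon m^{-2d}$. By equicontinuity and convergence of Riemann sums,
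$$E[\bar V^z]/w\to4Q_\ell(y).$$

The summands of $\bar V^z$ are bounded, and those of pairs without a common member are independent. Counting identical pairs, pairs sharing a treated individual and pairs sharing a control, we get
$$\operatorname{Var}[\bar V^0]\le Cw(1+\epsilon k+n_1/m^d),\qquad\operatorname{Var}[\bar V^1]\le Cw(1+k+n_1/m^d).$$
The first bound is $o(w^2)$. The second is $o(w^2)$ if $\epsilon\lambda\to\infty$. If instead $\epsilon\lambda\to0$, the window contains no treated individual with probability tending to one. In both cases,
$$(V^0+V^1)/w\to^p4\chi Q_\ell(y).$$

There are $O_p(w)$ active pairs. A step at a control contains at most one term, and on $\Omega_1$ a step at a treated individual contains at most $C_0k$ terms. The conditional fourth moments therefore sum to $O_p(w)$ for the first kind of step and to $O_p(kw)$ for the second. The second kind is absent with probability tending to one if $\epsilon\lambda\to0$, and $k=o(w)$ if $\epsilon\lambda\to\infty$. So the total is $o_p(w^2)$.

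Apply (A3) conditionally on $\mathcal H$, along subsequences on which these convergences hold almost surely. We obtain
$$w^{-1/2}\max(\pm L_{\ell r})\to^d\{4\chi Q_\ell(y)\}^{1/2}|N(0,1)|.$$
By Doob's inequality, the second moment of the left side is at most $4E[V^0+V^1]/w\le C$, uniformly in $r$. Thus the expectations converge to $\{8\chi Q_\ell(y)/\pi\}^{1/2}$.

Dominated convergence in $y$ now turns (7.1) into
$$E[\max(\pm S_\tau)]=(1+o(1))\,m\sqrt w\,\Big(\frac{8\chi}\pi\Big)^{1/2}\sum_{\ell=1}^d\int_0^1Q_\ell(y)^{1/2}dy.$$
Since $\gamma_nm\sqrt w=\{\epsilon m/(2k)\}^{1/2}$, this is the first assertion. The second follows from Theorem 3.1. ∎

## 8 Proof of Theorem 4.1

By (5.2), it suffices to show that $\gamma_nS_\tau(\widehat{\mathbb A})$ tends in probability to $0$ in (a) and (b), and to $+\infty$ in (c).

**(a)** The partition is $\mathcal H$-measurable, so Lemma 5.3 gives $\gamma_nS_\tau(\widehat{\mathbb A})=O_p(k^{-1/2})$.

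**(b)** Given the control data, $S_\tau(\widehat{\mathbb A})$ is a sum of $n_1$ i.i.d. variables bounded by $\Xi$. Their mean is $\bar S(\widehat{\mathbb A})$, where
$$\bar S(\mathbb A)=\sum_j\int_0^\tau\phi_s^{a^j}\Big(\int_{a^j}f_1(s,x)\,dx\Big)dM^j_s.$$
By Lemma 5.4, $\gamma_n\{S_\tau(\widehat{\mathbb A})-n_1\bar S(\widehat{\mathbb A})\}=O_p(\sqrt{(\log n)/k})$. The integrands in $\bar S$ are bounded by $Cm^{-d}$, so each $\bar S(\mathbb A)$ is $nm^{-2d}$-subgaussian.

Divide each axis into intervals closed on the left, using the coordinates of the controls and the multiples of $n^{-3}$ as endpoints. Call two grids equivalent if, on each axis, they have equally many cut points and corresponding cut points lie in the same interval. There are at most $e^{Cm\log n}$ classes. Equivalent grids group the controls identically, and their values of $\bar S$ differ by at most $Cn^{-2}$. A union bound gives
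$$\gamma_nn_1\sup_{\mathbb A\in\mathfrak G}|\bar S(\mathbb A)|=O_p\big(\gamma_nn_1m^{-d}\sqrt{nm\log n}\big)=O_p\big(\sqrt{n_1m(\log n)/n}\big).$$
This is $o_p(1)$ when $\beta+\theta<1$.

**(c)** Use the blocks of Section 6.2 with $\epsilon=1/4$. Take $R=\lfloor m/2\rfloor$ for grids and $R=n_1$ for trees, and put $\lambda=n_1/R$. The assumption $\omega>1$ means that $(R\wedge n_1)/k$ grows polynomially.

Let $\widehat\Delta_B$ be the change in $k\sum_i\widehat\Lambda_\tau^{a^i}$ caused by switching $B$. It does not involve the treated outcomes. Given the data, switch the blocks independently, with probabilities
$$\frac12+\frac{\widehat\Delta_B}{s_n}\ \text{ truncated to }[0,1],\qquad s_n=\sqrt{k(1+\lambda)}\,\log^2n.$$
Let $I_B$ indicate that $B$ is switched. Then $S_\tau(\widehat{\mathbb A})=S_\tau(\mathbb A_0)+\sum_BI_B\Delta_B$.

Let $\widetilde\Delta_D$ and $\widetilde\Delta_B$ be defined as $\Delta_D$ and $\Delta_B$, with every $Y^i$ replaced by $1$. On $\Omega_1$, both $\Delta_B$ and $\widetilde\Delta_B$ are $k\nu_B$-subgaussian by Lemma 5.3. The variables $I_B\Delta_B$ are independent given $\mathcal H$, so
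$$\operatorname{Var}[S_\tau(\widehat{\mathbb A})\mid\mathcal H]\le Cn_1k\quad\text{on }\Omega_1.\tag{8.1}$$

We next bound the conditional mean. By Chernoff's inequality, $\max_B\nu_B\le C(1+\lambda)\log n$ with probability $1-O(n^{-10})$. Moreover, $k(1+\lambda)\le2n_1$ and $(n_1\log n)/m^2\to0$. On the intersection of this event with $\Omega_2$, the argument for (5.2) therefore gives
$$|\widehat\Delta_B-\widetilde\Delta_B|\le Ck\nu_B/m\le o(1)\sqrt{k\nu_B},$$
uniformly in $B$. On the same event, $\sqrt{k\nu_B}\le Cs_n(\log n)^{-3/2}$. By the subgaussian bound, no truncation occurs outside an event of probability $O(n^{-10})$. Since $\Delta_B$ is conditionally centred and $\sum_B\nu_B\le n_1$,
$$E[S_\tau(\widehat{\mathbb A})\mid\mathcal H]=\frac1{s_n}\Big\{\sum_DE[\Delta_D\widetilde\Delta_D\mid\mathcal H]+o_p(n_1k)\Big\}.\tag{8.2}$$

If $D$ contains exactly one treated individual $i$, the integrands of $\Delta_D$ are $Y^i$ times those of $\widetilde\Delta_D$. The corresponding term in (8.2) is then nonnegative. If $D$ is good, it is at least $cg_D$ by (6.4).

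The expected number of treated individuals who share a domino with another is $O(n_1^2/m^d)=o(n_1)$. On $\Omega_1$, each such domino contributes at most $Ck$ in absolute value.

With probability tending to one, every strip contains at least $ck$ controls, and at least $cn_1$ treated individuals lie in left cells and are at risk at $\tau$. Hence $\sum_Dg_D\ge cn_1k$ with probability tending to one. It follows from (8.2) that, with probability tending to one,
$$\gamma_nE[S_\tau(\widehat{\mathbb A})\mid\mathcal H]\ge\frac{c\sqrt{n_1}}{s_n}\asymp\frac1{\log^2n}\Big(\frac{R\wedge n_1}k\Big)^{1/2}\to\infty.$$
By (8.1), the fluctuation of $\gamma_nS_\tau(\widehat{\mathbb A})$ about this conditional mean is $O_p(k^{-1/2})$. This proves (c). ∎

## Appendix

We collect the general results used above.

**(A1)** (Efron–Stein inequality; Boucheron et al 2013, Theorem 3.1.) Let $F$ and $F_1,\dots,F_N$ be square-integrable functions of $N$ independent variables, where $F_l$ does not depend on the $l$-th variable. Then $\operatorname{Var}[F]\le\sum_lE[(F-F_l)^2]$.

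**(A2)** Let $\mathscr P$ be a class of subsets of a finite set, with VC dimension $v$. Suppose that exactly $u$ points belong to some but not all of its members. Let $F(\mathcal P)$, $\mathcal P\in\mathscr P$, be processes such that, for some $\eta>0$,
$$P(\|F(\mathcal P)-F(\mathcal P')\|>x)\le2\exp\Big\{-\frac{x^2}{\eta\,\#(\mathcal P\triangle\mathcal P')}\Big\}\qquad(x>0).$$
Then $E\max_{\mathcal P,\mathcal P'}\|F(\mathcal P)-F(\mathcal P')\|\le C\sqrt{\eta uv}$, with a universal constant $C$.

Indeed, the case $v=0$ is trivial. By Haussler (1995), a subclass whose members differ pairwise in at least $\delta u$ points has at most $e(v+1)(2e/\delta)^v$ members. Dudley's chaining inequality (van der Vaart and Wellner 1996, Section 2.2) bounds the expectation by
$$C\sqrt\eta\int_0^{\sqrt u}\big[\log\{e(v+1)(2eu/x^2)^v\}\big]^{1/2}dx\le C\sqrt{\eta uv}.$$
Its proof uses only the triangle inequality and the tail bound, so it applies to the norm $\|\cdot\|$.

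**(A3)** (A consequence of the invariance principle of Prokhorov 1956.) Consider a triangular array of rowwise independent centred variables. Suppose that the row sums of the variances tend to $V\in(0,\infty)$, and that the row sums of the fourth moments tend to $0$. Then the maximum of the partial sums converges in distribution to $\sqrt V\,|N(0,1)|$.

**(A4)** (Massart 1990.) The empirical distribution function $\widehat G$ of $N$ i.i.d. variables with distribution function $G$ satisfies $P(\sup|\widehat G-G|>x)\le2e^{-2Nx^2}$.
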